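# Equioscillation and a sharp lower bound for minimax spline designs at low noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the smoothing spline of degree $2m-1$, $m\ge2$, we study the choice of $n>m$ design points that minimize the largest pointwise mean squared error over a Sobolev ball. For observations without error we show that the optimal design is unique. It is characterized by the property that the risk has the same maximum on all $n+1$ subintervals. This yields an explicit lower bound for all nonrandom designs, all estimators and all noise levels. The bound is asymptotically attained if the smoothing parameter satisfies $\lambda n^{2m-1}\to0$. For fixed $n$, uniqueness and equioscillation persist for all sufficiently small $\lambda>0$. The characterization for error-free observations also holds for simple kriging on an interval with the Gaussian covariance or a Matérn covariance of smoothness $3/2,5/2,\dots$

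Keywords and Phrases: smoothing spline, $G$-optimal design, equioscillation, total positivity, optimal recovery, kriging

AMS Subject Classification: Primary 62K05; Secondary 41A15, 65D07

# 1 Introduction

Suppose that an unknown function $g$ is observed at the points of a design $T=(t_1,\dots,t_n)$, $a\le t_1<\dots<t_n\le b$, according to

$$Y_i=g(t_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{1.1}$$

The errors are independent and centered with variance $\sigma^2\ge0$, and $g$ belongs to the Sobolev ball

$$\mathcal F_\rho=\{g\in W_2^m[a,b]\mid J(g)\le\rho^2\},\qquad J(g)=\int_a^b|g^{(m)}(t)|^2dt .$$

The smoothing spline minimizes $\sum_i(Y_i-g(t_i))^2+\lambda J(g)$, where $\lambda=\sigma^2/\rho^2$. For $\lambda=0$ it is understood as the interpolating natural spline.

Dette, Melas and Pepelyshev (2007) based a design theory on the pointwise minimax property of this estimate. Let $\varphi=(\varphi_1,\dots,\varphi_n)^\top$ be a basis of the natural splines with knots $T$, let $X=(\varphi_j(t_i))_{i,j}$, and let $B$ be the matrix of $J$ in this basis. Their $G$-criterion is the maximum over $s\in[a,b]$ of

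$$d(s,T)=\varphi(s)^\top(X^\top X+\lambda B)^{-1}\varphi(s).$$

They give sufficient conditions for $G$-optimality, show that an optimal design is symmetric if it is unique, and compute designs numerically.

The number $\sigma^2d(s,T)$ is the minimax risk only when $s$ is a design point. At a general point the minimax risk among linear estimates is $\rho^2\{v(s,T)+\lambda d(s,T)\}$, where

$$v(s,T)=\sup\{g(s)^2\mid J(g)\le1,\ g(t_1)=\dots=g(t_n)=0\}. \tag{1.2}$$

At low noise $v$ is the leading term. We therefore use the complete risk, and call a design *minimax* if it minimizes

$$G_\lambda(T)=\max_{s\in[a,b]}\{v(s,T)+\lambda d(s,T)\}. \tag{1.3}$$

We ask how small this criterion can be made.

The order $n^{-(2m-1)}$ of $\inf_TG_0(T)$ is classical, and optimal nodes are known when $g^{(m)}$ is bounded in the supremum norm [see Tikhomirov (1969) and Micchelli, Rivlin and Winograd (1976)]. In the present Hilbert space setting $v$ is a kriging variance, and $G_0$ is the maximum mean squared error criterion of Sacks, Welch, Mitchell and Wynn (1989). Exact solutions are available for Markov kernels, which correspond to $m=1$ [see Dasgupta, Mukhopadhyay and Keith (2021) and Santin (2022)]. There the variance in a gap depends only on its two endpoints, whereas for $m\ge2$ it depends on every design point. For the Gaussian kernel, Karvonen, Särkkä and Tanaka (2019) optimize an approximate determinant instead. We know of no published characterization of the minimax design for $m\ge2$ and general $n$, nor of the sharp constant for general $m$.

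For $n>m\ge2$ we prove that $G_0$ has a unique minimizer, characterized by equioscillation. We deduce that every design satisfies

$$G_\lambda(T)\ \ge\ \gamma_m\Big(\frac{b-a}{n}\Big)^{2m-1}, \tag{1.4}$$

with an explicit constant $\gamma_m$ that cannot be increased. For the cubic spline $\gamma_2=(3\sqrt3-1)/384$. The bound is asymptotically attained if $\lambda n^{2m-1}\to0$. We make no claim of sharpness or uniqueness under heavy smoothing.

The characterization has the form of the Bernstein–Erdős conjectures on Lebesgue functions, proved by Kilgore (1978) and de Boor and Pinkus (1978). The plan of the proof is to contract one gap and to study the differences of neighbouring maxima. It comes from these papers and from work on sums of translates of a concave function [see Fenton (2000) and Farkas, Nagy and Révész (2023, 2024)]. However, $\log v$ is not such a sum, and our main task is to derive the required monotonicity from total positivity. The starting point is the mixed Gram determinant of two spline spaces, which Dette et al. (2007, Lemma 4.4) bound from above. We use its sign.

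Section 2 describes the risk between the design points. In Section 3 we determine how $v$ changes when one or two points are moved. The main results are in Section 4, and Section 5 contains examples. Unless stated otherwise, $n>m\ge2$.

# 2 The minimax risk between the design points

The facts in this section are standard [see Golomb and Weinberger (1959) or Wahba (1990)]. Let $\mathcal M$ be the space of finitely supported signed measures that annihilate the polynomials of degree less than $m$, and put

$$K(s,t)=\frac{(-1)^m|s-t|^{2m-1}}{2(2m-1)!}.$$

Then $\langle\nu,\nu'\rangle=\iint K\,d\nu\,d\nu'$ is an inner product on $\mathcal M$. If $\nu$ is supported in $[a,b]$, then

$$\|\nu\|^2=\sup\Big\{\Big(\int g\,d\nu\Big)^2\ \Big|\ J(g)\le1\Big\}. \tag{2.1}$$

The natural splines with knots $T$ are the functions $\int K(\cdot,t)\,d\nu(t)+p$, where $\nu\in\mathcal M$ is supported on $T$ and $p$ is a polynomial of degree less than $m$.

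Let $T$ have $r\ge m$ points, and let $\ell_i(\cdot,T)$ be the natural spline that equals $1$ at $t_i$ and $0$ at the other knots. The error functional

$$e_T(s)=\delta_s-\sum_i\ell_i(s,T)\delta_{t_i}\in\mathcal M$$

is orthogonal to all elements of $\mathcal M$ supported on $T$. We write $C_T(s,t)=\langle e_T(s),e_T(t)\rangle$, so that $v(s,T)=C_T(s,s)$.

For two $r$-tuples $S,T$, not necessarily ordered, let $F(S)$ be the $r\times m$ matrix $(s_i^{k-1})$, and define

$$\Gamma(S,T)=\begin{pmatrix}(K(s_i,t_j))_{i,j}&F(S)\\ F(T)^\top&0\end{pmatrix},\qquad \Delta(S,T)=(-1)^m\det\Gamma(S,T).$$

The function $\Delta$ is alternating in $S$ and in $T$, and $\Delta(T,T)>0$ for distinct points. Put $k(s)=(K(s,t_1),\dots,K(s,t_r),1,\dots,s^{m-1})^\top$. The $\ell_i(s,T)$ are the first $r$ entries of $\Gamma(T,T)^{-1}k(s)$, and

$$C_T(s,t)=K(s,t)-k(s)^\top\Gamma(T,T)^{-1}k(t). \tag{2.2}$$

In particular, $C_T(\cdot,s)$ is a natural spline with knots $T\cup\{s\}$ that vanishes on $T$, and $v$ does not depend on the surrounding interval.

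The next lemma is a form of the known minimax property of smoothing splines [see Li (1982)].

**Lemma 2.1.** *For every $s\in[a,b]$,*

$$\inf_{c\in\mathbb R^n}\sup_{g\in\mathcal F_\rho}E[(g(s)-c^\top Y)^2]=\rho^2R_\lambda(s,T),\qquad R_\lambda=v+\lambda d,$$

*and the smoothing spline attains the infimum. No estimator, linear or not, has maximal risk at $s$ below $\rho^2v(s,T)$.*

**Proof.** The supremum is infinite unless $\nu=\delta_s-\sum c_i\delta_{t_i}\in\mathcal M$. In that case (2.1) and orthogonality show that it equals

$$\rho^2\|\nu\|^2+\sigma^2|c|^2=\rho^2v(s,T)+\rho^2\Big\|\sum_i(\ell_i(s,T)-c_i)\delta_{t_i}\Big\|^2+\sigma^2|c|^2 .$$

The last two terms are the maximal risk over the natural splines in $\mathcal F_\rho$. By the Kuks–Olman formula their minimum is $\sigma^2d(s,T)$, attained by the smoothing spline [apply the proof of Lemma 2.1 in Dette et al. (2007) to $\varphi(s)$]. Finally, if $g$ vanishes on $T$, the data have the same law under $g$ and $-g$. One of the two risks is therefore at least $g(s)^2$. □

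Minimizing $\|\nu\|^2+\lambda|c|^2$ with Lagrange multipliers shows that $R_\lambda(s,T)$ is given by (2.2) with $t=s$, after adding $\lambda$ to the first $n$ diagonal entries of $\Gamma(T,T)$. Since $m\ge2$, it is continuously differentiable in $(\lambda,s,T)$.

We also need a consequence of Rolle's theorem. If $J(g)\le1$ and $g$ has $m$ zeros in an interval of length $l$, then on this interval

$$|g^{(k)}|\le l^{\,m-k-1/2},\qquad k=0,\dots,m-1. \tag{2.3}$$

The case $k=1$ gives

$$v(s,T)\le(b-a)^{2m-3}\min_i|s-t_i|^2. \tag{2.4}$$

# 3 Moving the knots of a natural spline

We begin with a version of the Schoenberg–Whitney theorem for natural splines.

**Lemma 3.1.** *Let $r\ge m$, $t_1<\dots<t_r$ and $s_1\le\dots\le s_r$, where no point occurs in $S$ more than twice. Assume that*

$$s_i<t_{i+2}\quad\text{and}\quad t_i<s_{i+2},\qquad i=1,\dots,r-2. \tag{3.1}$$

*(i) If a natural spline with knots $T$ vanishes on $S$, and its derivative vanishes at the double points, then it is zero.*

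*(ii) If the $s_i$ are distinct, then $\Delta(S,T)>0$.*

**Proof.** (i) Let $g$ be such a spline. If $r=m$, then $g^{(m)}=0$. Otherwise let $N_{i,S}$ and $N_{i,T}$, $i=1,\dots,r-m$, be the B-splines of order $m$ with knots $S$ and $T$. Then $g^{(m)}$ is a linear combination of the $N_{j,T}$. It is orthogonal to every $N_{i,S}$, because the $m$th divided differences of $g$ on $S$ vanish. The Cauchy–Binet formula gives

$$\det\Big(\int N_{i,S}N_{j,T}\Big)=\int_{z_1<\dots<z_{r-m}}\det(N_{i,S}(z_k))\det(N_{j,T}(z_k))\,dz .$$

A B-spline collocation determinant is nonnegative, and it is positive if its diagonal entries are positive [see de Boor (1976)]. By (3.1) the intervals $(s_k,s_{k+m})\cap(t_k,t_{k+m})$ are nonempty, and their endpoints are nondecreasing in $k$. Hence the integrand is positive on a nonempty open set, and again $g^{(m)}=0$. Thus $g$ is a polynomial of degree less than $m$ with at least $m$ zeros.

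(ii) A nonzero null vector of $\Gamma(S,T)$ would define a nonzero natural spline vanishing on $S$, so $\Delta(S,T)\ne0$. Condition (3.1) remains true when $S$ moves along the segment to $T$, and $\Delta(T,T)>0$. □

Two ordered sets of equal size that differ in at most one element satisfy (3.1). If they differ in two elements, (3.1) holds with weak inequalities. These become strict along the segment from $S$ to $T$, so that $\Delta(S,T)\ge0$.

By (2.2) and the Schur complement formula,

$$\det\big(C_T(x_k,y_l)\big)_{k,l=1}^p=\frac{\Delta((T,x),(T,y))}{\Delta(T,T)}.$$

By Cramer's rule, $\ell_i(s,T)=\Delta(S,T)/\Delta(T,T)$, where $S$ is $T$ with $t_i$ replaced by $s$. Sorting the arguments gives the following rules for points outside $T$.

**(S1)** $C_T(s,t)$ is nonzero with sign $(-1)^p$, where $p$ is the number of design points between $s$ and $t$.

**(S2)** $\det(|C_T(x_k,y_l)|)\ge0$ for increasing tuples $x,y$ that differ in at most two elements.

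**(S3)** $\ell_i(s,T)$ is nonzero with sign $(-1)^p$, where $p$ is the number of design points strictly between $s$ and $t_i$.

**(S4)** If $s<t_j<t_{j+1}<t$, then $|\ell_j(s,T)\ell_{j+1}(t,T)|>|\ell_{j+1}(s,T)\ell_j(t,T)|$.

To verify (S4), note that the two products have the same sign by (S3). Their difference is $\Delta(S,T)/\Delta(T,T)$, where $S$ is $T$ with $(t_j,t_{j+1})$ replaced by $(s,t)$. Sorting $S$ produces exactly this common sign. The sorted tuple satisfies $t_{i-1}\le s_i\le t_{i+1}$ whenever the indices are defined, and hence (3.1).

We shall use one inequality for the principal minors $[ij]$ of a $4\times4$ matrix $(a_{ij})$ whose minors are all nonnegative:

$$[14]\,[23]\le[13]\,[24] \tag{3.2}$$

[see Fallat, Gekhtman and Johnson (2003)]. Here is a short proof. Matrices with positive minors are dense among those with nonnegative minors [see Whitney (1952)], so assume that all minors are positive. Write $[I|H]$ for the minor with rows $I$ and columns $H$. For $p\in\{1,2\}$, $q\in\{3,4\}$ and any pair $H$, the Plücker and Sylvester identities read

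$$[13|H][24|H]-[14|H][23|H]=[12|H][34|H]>0,$$

$$[1q|p3][2q|p4]-[1q|p4][2q|p3]=a_{qp}\,[12q|p34]>0 .$$

Thus $[2q|pq']/[1q|pq']$ increases in each of $q,q'\in\{3,4\}$. By transposition so does $[pq|2q']/[pq|1q']$. Multiply the first ratio for $p=1$ by the second for $p=2$. It follows that $[2q|2q']/[1q|1q']$ increases in $q$ and $q'$, which gives (3.2).

Now let $\mathcal T=\{T\mid a<t_1<\dots<t_n<b\}$. With $t_0=a$ and $t_{n+1}=b$, define

$$I_j(T)=[t_j,t_{j+1}],\qquad \mu_j(T)=\max_{s\in I_j(T)}v(s,T),\qquad j=0,\dots,n .$$

The functions $\mu_j$ are positive and continuous on $\mathcal T$. The maxima are never attained at design points.

**Lemma 3.2.** *Let $T,U\in\mathcal T$ differ only in the $i$th point, with $t_i<u_i$. On points that are not design points, the ratio $Q(s)=v(s,U)/v(s,T)$ is nondecreasing and greater than $1$ for $s<t_i$. It is nondecreasing and less than $1$ for $s>u_i$. The numbers $c_j=\log\mu_j(U)-\log\mu_j(T)$ satisfy*

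$$c_i\le c_{i+1}\le\dots\le c_n<0<c_0\le c_1\le\dots\le c_{i-1}. \tag{3.3}$$

**Proof.** Put $x=t_i$, $y=u_i$ and $S=T\setminus\{x\}$. For points outside $S$ let

$$\kappa(s,t)=\frac{|C_S(s,t)|}{\sqrt{C_S(s,s)C_S(t,t)}}.$$

Then $0<\kappa(s,t)<1$ for $s\neq t$. Orthogonal projection gives $v(s,T)=v(s,S)(1-\kappa(s,x)^2)$, and similarly for $U$. Hence

$$Q(s)=\frac{1-\kappa(s,y)^2}{1-\kappa(s,x)^2}.$$

Applied to the rows $(z_1,z_2)$ and columns $(z_2,z_3)$, rule (S2) yields

$$\kappa(z_1,z_3)\le\kappa(z_1,z_2)\kappa(z_2,z_3),\qquad z_1<z_2<z_3. \tag{3.4}$$

Therefore $Q>1$ to the left of $x$ and $Q<1$ to the right of $y$. Also by (S2), the matrix of $\kappa$ at any four increasing points has nonnegative minors. Inequality (3.2) at the points $s<s'<x<y$, or at $x<y<s<s'$, says precisely that $Q(s)\le Q(s')$.

For $j\notin\{i-1,i\}$ the interval $I_j$ is unchanged, and $e^{c_j}$ lies between the values of $Q$ at maximizers of $v(\cdot,T)$ and $v(\cdot,U)$ on $I_j$. Moreover, $e^{c_{i-1}}$ is at least the value of $Q$ at a maximizer of $v(\cdot,T)$ on $I_{i-1}(T)$. Similarly, $e^{c_i}$ is at most its value at a maximizer of $v(\cdot,U)$ on $I_i(U)$. This proves (3.3). □

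Contracting an interior gap requires two moves, whose effects on every other interval have opposite signs. The next lemma shows that they can be balanced so that all other maxima rise.

**Lemma 3.3.** *Let $T\in\mathcal T$ and $j\in\{0,\dots,n\}$. Every neighbourhood of $T$ contains a design $U$ with $\mu_k(U)>\mu_k(T)$ for all $k\ne j$.*

**Proof.** For $j=0$ move $t_1$ to the left, for $j=n$ move $t_n$ to the right, and apply (3.3). Assume now that $0<j<n$.

For $\nu\in\mathcal M$ the measure $\nu-\int e_T(t)\,d\nu(t)$ is supported on $T$, so $\langle\nu,e_T(s)\rangle=\int C_T(t,s)\,d\nu(t)$. Taking $\nu=e_U(s)$ and expanding $\|e_U(s)-e_T(s)\|^2\ge0$, we obtain for any design $U$

$$v(s,U)-v(s,T)\ \ge\ -2\sum_{i=1}^n\ell_i(s,U)\,C_T(u_i,s). \tag{3.5}$$

Fix a small $\epsilon>0$. For $\theta\in[0,1]$ let $U$ agree with $T$, except that

$$u_j=t_j+\theta\epsilon,\qquad u_{j+1}=t_{j+1}-(1-\theta)\epsilon .$$

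For $k\ne j$ choose a maximizer $s_k$ of $v(\cdot,T)$ on $I_k(T)\subset I_k(U)$, and put

$$A_k=|\ell_j(s_k,U)\,C_T(u_j,s_k)|,\qquad B_k=|\ell_{j+1}(s_k,U)\,C_T(u_{j+1},s_k)| .$$

By (S1) and (S3) we have $A_k+B_k>0$, and (3.5) becomes

$$v(s_k,U)-v(s_k,T)\ge\begin{cases}2(A_k-B_k),&k<j,\\ 2(B_k-A_k),&k>j.\end{cases} \tag{3.6}$$

Consider the continuous functions

$$\alpha(\theta)=\min_{k<j}\frac{A_k}{A_k+B_k},\qquad \beta(\theta)=\max_{k>j}\frac{A_k}{A_k+B_k}.$$

Both equal $0$ at $\theta=0$ and $1$ at $\theta=1$. For $0<\theta<1$ and $k<j<l$, rule (S2) for $T$ and rule (S4) for $U$ give $A_kB_l>A_lB_k$. Hence $\alpha(\theta)>\beta(\theta)$.

Choose $\theta$ with $\alpha(\theta)+\beta(\theta)=1$. Then $\alpha(\theta)>1/2>\beta(\theta)$, and all right-hand sides in (3.6) are positive. □

# 4 Minimax designs for smoothing splines

Define $f:\mathcal T\to\mathbb R^n$ by $f_k(T)=\log\mu_{k-1}(T)-\log\mu_k(T)$.

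**Theorem 4.1.** *Let $n>m\ge2$.*

*(i) The map $f$ is a homeomorphism of $\mathcal T$ onto $\mathbb R^n$. In particular, exactly one design $T^*\in\mathcal T$ satisfies $\mu_0(T^*)=\dots=\mu_n(T^*)$.*

*(ii) For distinct $T,U\in\mathcal T$ there are indices $j,k$ with $\mu_j(T)<\mu_j(U)$ and $\mu_k(T)>\mu_k(U)$. In particular, for $T\in\mathcal T\setminus\{T^*\}$,*

$$\min_j\mu_j(T)<G_0(T^*)<\max_j\mu_j(T). \tag{4.1}$$

*(iii) The design $T^*$ is the unique minimizer of $G_0$ among all $n$-point designs in $[a,b]$, and every minimizing sequence converges to it. It is symmetric about $(a+b)/2$.*

**Proof.** We first show that, with inequalities understood coordinatewise,

$$f(T)\le f(U)\quad\Longrightarrow\quad T\le U. \tag{4.2}$$

Let $D_-=\{i\mid u_i<t_i\}$ and $D_+=\{i\mid u_i>t_i\}$. Pass from $T$ to $U$ one point at a time, treating $D_-$ in increasing order and then $D_+$ in decreasing order. All intermediate designs lie in $\mathcal T$. By Lemma 3.2,

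$$f_k(U)-f_k(T)=\sum_{i\in D_+}E_{ki}-\sum_{i\in D_-}E_{ki},$$

where $E_{ki}$ is the difference $c_{k-1}-c_k$ for a move of the $i$th point to the right. From (3.3),

$$E_{ki}\le0\quad(k\ne i),\qquad\sum_{k=1}^nE_{ki}=c_0-c_n>0. \tag{4.3}$$

Thus $\sum_{k\in D_-}E_{ki}$ is nonpositive for $i\in D_+$ and positive for $i\in D_-$. If $D_-$ is nonempty, then $\sum_{k\in D_-}(f_k(U)-f_k(T))<0$. This proves (4.2), and $f$ is injective.

(i) For positive numbers $\omega_0,\dots,\omega_n$ put

$$\Phi_\omega(T)=\min_j\mu_j(T)/\omega_j .$$

By (2.4) this positive continuous function tends to zero at the boundary of $\mathcal T$, so it has a maximizer in $\mathcal T$. At a maximizer all ratios $\mu_j/\omega_j$ are equal. Indeed, if the $j$th ratio exceeded the minimum, Lemma 3.3 would increase $\Phi_\omega$. Every maximizer therefore satisfies $f_k=\log(\omega_{k-1}/\omega_k)$ for all $k$. Hence $f$ is surjective, and it is a homeomorphism by invariance of domain.

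(ii) Take $\omega_j=\mu_j(T)$. Every maximizer of $\Phi_\omega$ has the same image under $f$ as $T$, so $T$ is the only maximizer. Consequently $\Phi_\omega(U)<\Phi_\omega(T)=1$, which provides the index $k$. Exchanging $T$ and $U$ provides $j$. The choice $U=T^*$ gives (4.1).

(iii) By (4.1) and continuity, $T^*$ minimizes $G_0$ among all designs. Fix $\epsilon>0$. By (i) there are designs $U^0,\dots,U^n$ and numbers $\eta_j$ such that

$$\mu_j(U^j)=e^{-\epsilon}\eta_j,\qquad \mu_k(U^j)=\eta_j\quad(k\ne j).$$

By (4.1), $\eta=\min_j\eta_j>G_0(T^*)$. Suppose that $T\in\mathcal T$ and $G_0(T)<\eta$. Applying (ii) to $T$ and $U^j$ gives

$$\mu_j(T)>e^{-\epsilon}\eta_j>e^{-\epsilon}G_0(T)$$

for every $j$. Hence $T$ lies in the compact set $f^{-1}([-\epsilon,\epsilon]^n)\subset\mathcal T$. A design containing $a$ or $b$ is a limit of designs in $\mathcal T$, so it cannot satisfy $G_0<\eta$.

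These compact sets shrink to $T^*$ as $\epsilon\to0$, which proves uniqueness and convergence. Symmetry follows because $G_0$ is invariant under reflection. □

The minimax design for $\lambda=0$ thus never contains a boundary point, in contrast to the designs tabulated for the criterion $\max_sd(s,T)$ by Dette et al. (2007). By (4.1), the efficiency $G_0(T^*)/G_0(T)$ of any $T\in\mathcal T$ is at least $\min_j\mu_j(T)/\max_j\mu_j(T)$. The next result shows that $T^*$ can be computed without global optimization.

**Proposition 4.2.** *Start from any $T\in\mathcal T$. For $k=1,\dots,n$ in turn, replace $t_k$ by the unique point of $(t_{k-1},t_{k+1})$ for which $\mu_{k-1}=\mu_k$, and repeat this sweep. The resulting designs converge to $T^*$.*

**Proof.** By (3.3) and (2.4), $f_k$ increases strictly from $-\infty$ to $\infty$ as $t_k$ runs through $(t_{k-1},t_{k+1})$. Each step is therefore well defined and continuous in $T$.

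If $f_k\ne0$, then by (4.3) the step changes the other coordinates of $f$ by less than $|f_k|$ in total. A sweep thus strictly decreases $\sum_k|f_k|$ unless $T=T^*$. By Theorem 4.1(i) the iterates remain in a compact subset of $\mathcal T$. At a limit point of the successive sweeps, a further sweep leaves $\sum_k|f_k|$ unchanged, so this point is $T^*$. Hence $\sum_k|f_k|\to0$. □

The left inequality in (4.1) converts a single design into a lower bound for all designs. To state the result, put

$$\gamma_m=\frac1{2\pi}\int_{-\pi}^{\pi}\Big(H_+(\theta)-\frac{H_-(\theta)^2}{H_+(\theta)}\Big)d\theta,\qquad H_\pm(\theta)=\sum_{k\in\mathbb Z}\frac{(\pm1)^k}{(\theta+2\pi k)^{2m}}. \tag{4.4}$$

**Theorem 4.3.** *Let $n>m\ge2$.*

*(i) For every nonrandom design $T$, every $\sigma\ge0$ and every estimator $\hat g$,*

$$\sup_{s\in[a,b]}\ \sup_{g\in\mathcal F_\rho}E[(\hat g(s)-g(s))^2]\ \ge\ \rho^2G_0(T)\ \ge\ \rho^2\gamma_m\Big(\frac{b-a}n\Big)^{2m-1}.$$

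*(ii) Let $n\ge2m$, $h=(b-a)/(n-2m+1)$ and $0\le\lambda\le h^{2m-1}$. Then, with a constant $C$ depending only on $m$,*

$$\inf_TG_\lambda(T)\le\gamma_mh^{2m-1}\Big\{1+C\big(\lambda h^{1-2m}\big)^{1/(2m)}\Big\}.$$

*In particular, if $n\to\infty$ and $\lambda n^{2m-1}\to0$, the smoothing spline with suitable designs attains the lower bound in (i) up to a factor $1+o(1)$.*

**Proof.** Let $\mathcal G$ be the set of functions on $\mathbb R$ that vanish on $\mathbb Z$ and satisfy $\int_{\mathbb R}|g^{(m)}|^2\le1$. At the end of the proof we show that

$$\sup_{g\in\mathcal G}g(1/2)^2=\sup_{g\in\mathcal G}\ \sup_{s\in\mathbb R}g(s)^2=\gamma_m. \tag{4.5}$$

(i) The first inequality follows from Lemma 2.1. For the second, put $l=(b-a)/n$ and $u_i=a+(i-\frac12)l$. The interval $I_j(U)$ contains $a+jl$. Shifted and rescaled elements of $\mathcal G$ are admissible in (1.2), so

$$\mu_j(U)\ge v(a+jl,U)\ge\gamma_ml^{2m-1},\qquad j=0,\dots,n.$$

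Theorem 4.1 now gives $G_0(T)\ge G_0(T^*)\ge\min_j\mu_j(U)\ge\gamma_ml^{2m-1}$.

(ii) By scaling we may assume that $h=1$ and $[a,b]=[0,N]$ with $N=n-2m+1$. This replaces $\lambda$ by $\lambda h^{1-2m}$ and divides the criterion by $h^{2m-1}$. Below, $C$ denotes constants depending only on $m$.

For $0<\epsilon\le1/(2m)$ let $T$ consist of $0,1,\dots,N$ and the points $k\epsilon$ and $N-k\epsilon$, $k=1,\dots,m-1$. These are $n$ points at mutual distance at least $\epsilon$.

Suppose that $g$ vanishes on $T$ and $J(g)\le1$. By (2.3), its derivatives of order less than $m$ at $0$ and $N$ are bounded by $(m\epsilon)^{1/2}$. Extend $g$ to $[-1,0]$ and $[N,N+1]$ by the Hermite polynomials that match these derivatives and have $m$-fold zeros at $-1$ and $N+1$. Put $g=0$ elsewhere. The extension vanishes on $\mathbb Z$ and satisfies $\int_{\mathbb R}|g^{(m)}|^2\le1+C\epsilon$. Hence (4.5) gives

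$$v(s,T)\le(1+C\epsilon)\gamma_m .$$

To bound the contribution of the noise, fix a smooth function $\psi$ supported in $(-\frac12,\frac12)$ with $|\psi|\le\psi(0)=1$. For a unit vector $y\in\mathbb R^n$, the function $u=\sum_iy_i\psi((\cdot-t_i)/\epsilon)$ satisfies $|u|\le1$ and $J(u)\le C\epsilon^{1-2m}$. By (2.1),

$$\Big|\sum_iy_i\ell_i(s,T)\Big|\le|u(s)|+\sqrt{v(s,T)J(u)},$$

and therefore $\sum_i\ell_i(s,T)^2\le C\epsilon^{1-2m}$. The choice $c_i=\ell_i(s,T)$ in Lemma 2.1 yields

$$G_\lambda(T)\le(1+C\epsilon)\gamma_m+C\lambda\epsilon^{1-2m}.$$

Take $\epsilon=\lambda^{1/(2m)}/(2m)$ if $\lambda>0$, and let $\epsilon\to0$ if $\lambda=0$.

It remains to prove (4.5). Applying (2.3) on the intervals $[k,k+m]$ shows that $\mathcal G\subset L^2(\mathbb R)$. The Fourier transform $\tilde g$ of $g\in\mathcal G$ is then integrable, and vanishing on $\mathbb Z$ is equivalent to $\sum_k\tilde g(\theta+2\pi k)=0$ almost everywhere. With $\beta=H_-/H_+$ we can write

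$$g(1/2)=\frac1{2\pi}\int_{-\pi}^\pi e^{i\theta/2}\sum_k\big((-1)^k-\beta(\theta)\big)\tilde g(\theta+2\pi k)\,d\theta .$$

The Cauchy–Schwarz inequality with weights $(\theta+2\pi k)^{2m}$ gives $g(1/2)^2\le\gamma_m$. Equality holds when $\tilde g(\theta+2\pi k)$ is a suitable constant multiple of

$$e^{-i\theta/2}\big((-1)^k-\beta(\theta)\big)(\theta+2\pi k)^{-2m}.$$

This expression is bounded and has sum zero over $k$, so it is admissible.

Finally we show that the midpoint is the worst point. Let $T$ be a finite design in a sufficiently large interval, and move its points one at a time to the right by a small $\tau>0$. By Lemma 3.2 and translation invariance, $v(s-\tau,T)/v(s,T)$ is nondecreasing on $(t_j+\tau,t_{j+1})$. Hence $\log v(\cdot,T)$ is concave on every gap.

For the symmetric design $T_N=\{1-N,\dots,N\}$ it follows that

$$g(s)^2\le v(s,T_N)\le v(1/2,T_N),\qquad g\in\mathcal G,\ s\in[0,1].$$

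By (2.3), the extremal functions for $v(1/2,T_N)$ are bounded in $W_2^m$ on every bounded interval as $N\to\infty$. A subsequence converges weakly and uniformly on such intervals to an element of $\mathcal G$. Thus the decreasing sequence $v(1/2,T_N)$ has limit at most $\gamma_m$, which proves (4.5). □

We next extend uniqueness and equioscillation to positive smoothing parameters. Let $\mu_j^\lambda$ and $f^\lambda$ be defined like $\mu_j$ and $f$, with $R_\lambda$ in place of $v$.

**Theorem 4.4.** *For $n>m\ge2$ there is a number $\lambda_0=\lambda_0(m,n,b-a)>0$ such that $G_\lambda$ has a unique minimizer $T_\lambda$ for $0<\lambda<\lambda_0$. This design belongs to $\mathcal T$, is symmetric, and satisfies $\mu_0^\lambda(T_\lambda)=\dots=\mu_n^\lambda(T_\lambda)$. Moreover, $T_\lambda\to T^*$ as $\lambda\to0$.*

**Proof.** For $s\notin T^*$ let $L_i(s)$ be the derivative of $\log v(s,T)$ with respect to $t_i$ at $T^*$. The two sides of (3.5) agree at $U=T$, so their derivatives agree there. This gives

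$$L_i(s)=-\frac{2\ell_i(s,T^*)\,q_i(s)}{v(s,T^*)},\qquad q_i(s)=\frac{\partial}{\partial x}C_{T^*}(x,s)\Big|_{x=t_i^*}.$$

We have $q_i(s)\neq0$. Otherwise the nonzero spline $C_{T^*}(\cdot,s)$, with knots $T^*\cup\{s\}$, would vanish on $T^*$ with $t_i^*$ counted twice. Both of these $(n+1)$-tuples interlace $T^*$, so (3.1) holds and Lemma 3.1(i) gives a contradiction.

By Lemma 3.2, $L_i$ is therefore positive and nondecreasing to the left of $t_i^*$, and negative and nondecreasing to the right. From (S4) and a limit in (S2) we also obtain

$$\frac{L_j(s)}{L_{j+1}(s)}>\frac{L_j(t)}{L_{j+1}(t)}>0,\qquad s<t_j^*<t_{j+1}^*<t. \tag{4.6}$$

Let $Z_k$ be the compact set of maximizers of $v(\cdot,T^*)$ on $I_k(T^*)$. As $(\lambda,T)\to(0,T^*)$, the maximizers of $R_\lambda(\cdot,T)$ on $I_k(T)$ approach $Z_k$. Fix $w\in\mathbb R^n$. Evaluating at maximizers for $T$ and for $T+\tau w$, and using the mean value theorem, we find

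$$\min_{Z_k}\sum_iw_iL_i-o(1)\le\frac{\log\mu_k^\lambda(T+\tau w)-\log\mu_k^\lambda(T)}\tau\le\max_{Z_k}\sum_iw_iL_i+o(1) \tag{4.7}$$

as $(\lambda,T,\tau)\to(0,T^*,0+)$. We draw two conclusions, valid for small $\lambda$ in a small closed box $\mathcal B\subset\mathcal T$ centered at $T^*$.

First, $f^\lambda$ is injective on $\mathcal B$. Move $t_i$ to the right by $\tau$, and let $E_{ki}$ be the change of $f_k^\lambda$. By (4.7), $E_{ki}/\tau\le o(1)$ for $k\neq i$, while $\sum_kE_{ki}/\tau$ is bounded below by a positive constant. Hence $E_{ii}>\sum_{k\ne i}|E_{ki}|$. Now pass between two distinct designs in $\mathcal B$ one coordinate at a time. The change of $f^\lambda$ is a signed sum of such columns, and these are linearly independent by strict diagonal dominance.

Second, a design $T\in\mathcal B$ with $\mu_j^\lambda(T)<G_\lambda(T)$ for some $j$ is not optimal. By (4.7) it suffices to find a direction $w$, depending only on $j$, with $\sum_iw_iL_i<0$ on $Z_k$ for all $k\ne j$. For $j=0$ move $t_1$ to the right, and for $j=n$ move $t_n$ to the left. Otherwise take $w_j=-1$, $w_i=0$ for $i\notin\{j,j+1\}$, and

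$$\max_{k>j}\max_{Z_k}\frac{L_j}{L_{j+1}}<w_{j+1}<\min_{k<j}\min_{Z_k}\frac{L_j}{L_{j+1}},$$

which is possible by (4.6).

By Theorem 4.1(iii) there is an $\eta>0$ such that $G_\lambda\ge G_0\ge G_0(T^*)+\eta$ outside $\mathcal B$. On the other hand, $G_\lambda(T^*)\to G_0(T^*)$. For small $\lambda$ minimizers therefore exist and lie in $\mathcal B$. They satisfy $f^\lambda=0$ by the second conclusion, and there is only one by the first. Symmetry follows from uniqueness, and convergence from Theorem 4.1(iii). □

We close this section with the analogue for Gaussian processes.

**Theorem 4.5.** *Let $Z$ be a centered Gaussian process on $[a,b]$ with continuous covariance $K$. Assume that $\det(K(s_i,t_j))>0$ for all strictly increasing tuples, of any common length, that satisfy (3.1). Put $v(s,T)=\operatorname{Var}(Z(s)\mid Z(t_1),\dots,Z(t_n))$. Then Theorem 4.1, apart from the symmetry, and Proposition 4.2 hold for every $n\ge1$.*

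*If $Z$ is the restriction of a stationary Gaussian process on $\mathbb R$, then $T^*$ is also symmetric. In that case every design satisfies*

$$G_0(T)\ge\operatorname{Var}\big(Z(l/2)\mid Z(kl),\ k\in\mathbb Z\big),\qquad l=(b-a)/n .$$

**Proof.** Let $\mathcal M$ consist of all finitely supported signed measures, and put $\Delta(S,T)=\det(K(s_i,t_j))$. Then (2.2) holds without the polynomial border. Apart from this linear algebra, the proofs of (S1)–(S4), Lemmas 3.2 and 3.3, Theorem 4.1 and Proposition 4.2 use only continuity, Lemma 3.1(ii) and (2.4). Lemma 3.1(ii) is now an assumption. The role of (2.4) is taken by

$$v(s,T)\le K(s,s)-2K(s,t_i)+K(t_i,t_i).$$

A stationary covariance is invariant under reflection, which gives the symmetry. The lower bound follows as in Theorem 4.3(i), since further conditioning cannot increase a Gaussian variance. □

# 5 Three examples

**Example 5.1.** Let $m=2$. Consider a gap of length $h$ and a function that vanishes at its ends, with slopes $y_0,y_1$ there. Its cubic Hermite interpolant contributes $4(y_0^2+y_0y_1+y_1^2)/h$ to $J$. At relative position $u$ this cubic has the value

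$$h\,u(1-u)\{(1-u)y_0-uy_1\}.$$

The remainder is orthogonal to the cubic with respect to $J$ and contributes $h^3u^3(1-u)^3/3$ to $v$. Thus $v$ is found by inverting a tridiagonal matrix.

For $n=3$ on $[-1,1]$, Theorem 4.1 shows that $T^*=(-x,0,x)$. For $0\le u\le1$ and $z\ge0$ we obtain

$$v(xu,T^*)=\frac{x^3}{24}u^2(1-u)^2(4+4u-u^2),\qquad v(x+xz,T^*)=\frac{x^3}{24}(7z^2+8z^3).$$

Equating the maximum of the first expression with the value of the second at $x+xz=1$ gives $x\approx0.830$ and $G_0(T^*)\approx0.00863$. The design $(-1,0,1)$ has efficiency $x^3\approx0.572$.

**Example 5.2.** For $m=2$ the integrand in (4.4) is $(7-\cos\theta)/\{384(2+\cos\theta)\}$, so $\gamma_2=(3\sqrt3-1)/384$. On $[-1,1]$, Theorem 4.3 gives for all $n\ge4$

$$\frac{3\sqrt3-1}{48\,n^3}\ \le\ G_0(T^*)\ \le\ \frac{3\sqrt3-1}{48\,(n-3)^3}.$$

The uniform design with spacing $h=2/(n-1)$ does not attain this constant. Let $y_0,y_1$ be the slopes at its first two points, and continue with slopes $y_k=(\sqrt3-2)^{k-1}y_1$. All gaps after the first then contribute at most $2\sqrt3\,y_1^2/h$ to $J$. At the midpoint of the first gap this gives

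$$\frac{v}{h^3}\ \ge\ \frac1{192}+\frac1{64}\,(1,-1)\begin{pmatrix}4&2\\2&4+2\sqrt3\end{pmatrix}^{-1}\begin{pmatrix}1\\-1\end{pmatrix}=\frac{9\sqrt3-10}{384}.$$

As $n\to\infty$, the upper limit of the efficiency of the uniform design is therefore at most $(3\sqrt3-1)/(9\sqrt3-10)<0.751$.

**Example 5.3.** The Gaussian covariance $\exp\{-\vartheta(s-t)^2\}$, $\vartheta>0$, has a positive determinant for all strictly increasing tuples [see Karlin (1968)].

The Matérn covariance of smoothness $p-1/2$, $p\in\mathbb N$, has spectral density proportional to $(\vartheta^2+\omega^2)^{-p}$. Up to a constant factor it is the convolution of $p$ exponential densities on the positive half-line and $p$ on the negative half-line. By Schoenberg and Whitney (1953), its determinant is positive whenever $s_i<t_{i+p}$ and $t_i<s_{i+p}$ for all admissible $i$. For $p\ge2$ these inequalities follow from (3.1).

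Theorem 4.5 therefore applies to the Gaussian covariance and to the Matérn covariances with $p\ge2$. For each of them, on any compact interval and for every $\vartheta>0$ and $n\ge1$, exactly one design minimizes the maximal simple kriging variance. It is the design whose $n+1$ interval maxima are equal, and the iteration of Proposition 4.2 converges to it.
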